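# Approximating the V-BLAST Permutation in Matrix-Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The V-BLAST permutation orders the columns of a matrix for an integer least-squares solver. Pelleg, Avron, and Toledo recently showed that random projections find, with high probability, an ordering in which every pivot is nearly the best available one. Their algorithm performs at least cubic work, and it incurs $\Omega(n^{5/2})$ cache misses when the cache holds $M\le n^{3/2}$ words. We obtain the same guarantee, for any fixed factor $1+\varepsilon$ and with a certified output, at the expected cost of a constant number of matrix multiplications. Like theirs, our algorithm starts from the $n$-by-$n$ inverse triangular factor, has span $O(n\log n)$, and is analyzed in exact arithmetic. With classical multiplication it incurs $O(n^3/\sqrt M+n^2)$ cache misses without knowing $M$. With fast multiplication it performs $O(n^{\omega_0})$ operations for any $\omega_0$ above the matrix-multiplication exponent $\omega$. We prove that this exponent is optimal: for every finite per-pivot approximation factor, randomized algorithms that use rational operations and comparisons need $\Omega(n^\omega)$ steps. We also prove that the problem is P-hard for every fixed factor.

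## 1. Introduction

A multi-antenna receiver recovers the transmitted symbols by minimizing $\|Ax-y\|_2$ over vectors $x$ with entries in a finite set. Here $A$ is an $m$-by-$n$ matrix of full column rank. The usual solvers factor a column permutation of it, $AP=QR$, and resolve the unknowns from last to first. Small diagonal elements of $R$ make this process unreliable or slow, so the choice of $P$ matters.

The standard choice is the V-BLAST permutation [27]. It fills the positions from right to left, each time with the column farthest from the span of the other remaining columns. It maximizes $\min_i|R_{ii}|$, and it can be computed in $O(mn^2)$ operations [7, 10, 15].

Pelleg, Avron, and Toledo [21] initiated the study of parallelism and data movement in this computation. Their main result concerns a randomized algorithm that selects a block of pivots from each Gaussian sketch. With high probability, every pivot is within a factor $1+O(\varepsilon)$ of the best available one, and $\min_i|R_{ii}|$ is within the same factor of its maximum. Their algorithm is still more expensive than an unpivoted factorization. It performs $\Omega(\varepsilon^{-2}n^3\log n)$ operations with the sketches that their proof requires. Also, no block size brings its cache-miss count down to $O(n^3/\sqrt M)$ when the cache size $M$ satisfies $n\ll M\ll n^2$.

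This paper removes both gaps. We replace the single sketch by a hierarchy of sketches. Each is half as tall as its parent and is redrawn more often. The error in a pivot decision accumulates along the hierarchy, but not over time, and the arithmetic costs of the levels decay geometrically. One more factorization certifies the ordering, so randomness affects only the running time.

Let $\rho=\varepsilon^{-2}\log_2^8(2/\varepsilon)$. Starting from $R^{-T}$, as in [21], we achieve the factor $1+\varepsilon$ at the following expected costs (Theorem 1).

| Algorithm | Operations | Cache misses | Span |
|---|---|---|---|
| Pelleg, Avron, and Toledo | $\Omega(\varepsilon^{-2}n^3\log n)$ | $\Omega(n^{5/2})$ if $M\le n^{3/2}$ | $O(n\log n)$ |
| New, classical products | $O(n^3)$ | $O(n^3/\sqrt M+\rho n^2)$ | $O(n\log n)$ |
| New, products of exponent $\omega_0>2$ | $O(\rho^{3-\omega_0}n^{\omega_0})$ | $O(\rho^{3-\omega_0}n^{\omega_0}/M^{\omega_0/2-1}+\rho n^2)$ | $O(n\log n)$ |

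None of the new bounds depends on the condition number of $A$. For fixed $\varepsilon$ and $M=n^{3/2}$, classical products reduce the cache-miss count from $n^{5/2}$ to $n^{9/4}$. For fixed $\varepsilon$, the recent bound $\omega\le 9/4$ [20] gives $O(n^{2.251})$ operations. The smallest operation count that we can extract from earlier work, exact or approximate, is $O(n^{2.49987})$; see Section 3.3.

We also show that the exponent $\omega$ cannot be improved by algorithms that use rational operations and comparisons, even when the triangular factor and its inverse are free. In addition, no fixed approximation factor can be achieved in NC unless P = NC. Our results are asymptotic and assume exact arithmetic. We do not analyze rounding errors or report experiments.

Section 2 reviews V-BLAST and related techniques, and Section 3 examines the costs of existing algorithms. Section 4 describes the new algorithm, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 concludes.

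## 2. Background

We take $A$ to be real; a remark in Section 5 covers complex matrices. An *ordering* is a sequence $c_1,\dots,c_n$ of pivots, where column $c_{t+1}$ goes to position $n-t$ of $AP$. Let $S_t=\{c_1,\dots,c_t\}$, and let $U_t$ be its complement. For $j\in U_t$, let $d_t(j)$ be the distance of column $j$ of $A$ from the span of the columns indexed by $U_t\setminus\{j\}$. Then $|R_{n-t,n-t}|=d_t(c_{t+1})$. We call an ordering *$\gamma$-greedy* if

$$d_t(c_{t+1})\ \ge\ \gamma^{-1}\max_{j\in U_t}d_t(j)\qquad(0\le t<n).\tag{1}$$

V-BLAST is the case $\gamma=1$.

### 2.1. V-BLAST as Minimum-Norm Pivoting

For a matrix $Y$, a set $V$ of column indices, and $j\notin V$, define the *residual*

$$r_Y(j\mid V)=\min\{\|Yz\|_2:\ z_j=1,\ \operatorname{supp}z\subseteq V\cup\{j\}\}.\tag{2}$$

This is the distance of column $j$ from the span of the columns $Y_V$. When these columns are independent, the *deflation* of $Y$ by $V$ is

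$$Y/V=Y-Y_V(Y_V^TY_V)^{-1}Y_V^TY.\tag{3}$$

It has the same size as $Y$, and its $j$th column has norm $r_Y(j\mid V)$. Projecting in two stages is the same as projecting once, so for disjoint $V$ and $W$,

$$(Y/V)/W=Y/(V\cup W),\qquad r_{Y/V}(j\mid W)=r_Y(j\mid V\cup W).\tag{4}$$

Let $L$ satisfy $L^TL=(A^TA)^{-1}$; the usual choice is $L=R^{-T}$, where $A=QR$. The Schur complement of the $S_t$ block of $L^TL$ is $(A_{U_t}^TA_{U_t})^{-1}$. Comparing diagonals gives the known identity [10, 17]

$$r_L(j\mid S_t)=1/d_t(j).$$

Thus an ordering is $\gamma$-greedy exactly when every pivot has a residual in $L$ that is at most $\gamma$ times the smallest available residual.

### 2.2. The Algorithms of Pelleg, Avron, and Toledo

The exact algorithm of [21] selects the shortest remaining column of $L$ and eliminates it with a Householder reflection. The randomized one multiplies the reduced matrix by a Gaussian matrix with $b+p$ rows, runs $b$ exact steps on this sketch, and then eliminates the $b$ chosen columns from the reduced matrix together. This design comes from randomized QR with column pivoting [13, 19]. By [21, Lemma 1], if

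$$b+p\ge C\varepsilon^{-2}\bigl(b\log n+\log(1/\delta)\bigr)$$

for a suitable constant $C$, then the ordering is $\frac{1+\varepsilon}{1-\varepsilon}$-greedy with probability at least $1-\delta$. The proof handles the dependence of the pivots on the sketch by a union bound over sets of $b$ columns. We use the same device.

### 2.3. Related Techniques

Recursion is a standard way to obtain data reuse at all scales [14, 24]. In recursive LU, however, the columns to be eliminated next are known in advance. In V-BLAST any column may become the next pivot, because one elimination can shrink its residual arbitrarily. Our recursion therefore keeps all the columns and reduces the number of rows.

Our sketching operator is a block variant of the randomized Hadamard transforms of Ailon and Chazelle [1] and Ailon and Liberty [2], with random orthogonal blocks in place of random signs. Composing embeddings and applying them in batches by fast multiplication are also known ideas; see Bamberger and Krahmer [6].

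## 3. Complexity Analysis of Existing Algorithms

### 3.1. Models of Arithmetic, Parallelism, and Data Reuse

We use the models of [21]. Arithmetic is exact, and a Gaussian sample costs one operation. The *span* is the length of the longest chain of dependent operations. *Cache misses* are the words that a sequential execution transfers between slow memory and an optimally managed cache of $M$ words [16].

Fix a recursive matrix-multiplication algorithm of exponent $\omega_0\in(2,3]$, and let $\beta=\omega_0/2-1$. A product of order $k$ then takes $O(k^{\omega_0})$ operations, span $O(\log 2k)$, $O(k^2)$ words of sequential workspace, and

$$O\bigl(k^{\omega_0}/M^{\beta}+k^2\bigr)\tag{5}$$

cache misses, without knowledge of $M$ [5, 14]. The classical algorithm has $\omega_0=3$, and every $\omega_0\in(\omega,3]$ is available. Our constants may depend on this algorithm.

The Cholesky factor of a positive definite matrix of order $k$ and the inverse of this factor can be computed with two recursive calls of order $k/2$ and $O(1)$ products, as in [23]. This has the operation and cache-miss bounds of one product, and span $O(k)$. The square-root-free variant has the same costs. In particular, $L=R^{-T}$ can be obtained from $A^TA$ at the cost of $O(m/n)$ products of order $n$, with span $O(n+\log m)$. From now on we treat $L$ as the input.

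### 3.2. Costs of a Single Level of Sketching

With classical products, forming the Gaussian sketches of [21] takes $\Theta(n^3(b+p)/b)$ operations. This is $\Omega(\varepsilon^{-2}n^3\log n)$ under the hypothesis in Section 2.2.

The cache-miss analysis in [21, Section 6.1] makes the favorable assumption $p=O(b)$. The resulting count is $\Theta(n^3/b+n^3/\sqrt M+n^2)$ if a sketch fits in the cache, which requires $b\le M/n$. Otherwise it is $\Theta(n^3/b+n^3/\sqrt M+bn^2)$. For $M\le n^{3/2}$, both expressions are $\Omega(n^{5/2})$ for every admissible $b$. Small blocks scan the matrix too often, and large blocks make each scan of the sketch too expensive.

### 3.3. Costs of Delayed Downdating

The downdating algorithm of [7] is a Cholesky factorization of $(A^TA)^{-1}$ that pivots on the smallest diagonal element. Its updates can be delayed for $b$ steps, as in blocked pivoted Cholesky [18]. This yields the exact ordering with $O(n^3/b+n^3/\sqrt M+bn^2)$ cache misses, so it meets the same obstacle.

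Dynamic matrix inversion [22] reduces the arithmetic. Let $D$ be the diagonal indicator matrix of $S_t$. The inverse of

$$\begin{bmatrix}A^TA&I\\-D&I-D\end{bmatrix}$$

contains $(A_{U_t}^TA_{U_t})^{-1}$ as a submatrix. Hence $2n$ entry updates and $O(n^2)$ entry queries determine the exact ordering. The data structure of Alman, Nogler, and Vassilevska Williams [3, Theorem 8.8] takes $O(n^{1.4998668})$ time per update and $O(n^{0.4998668})$ per query. The total is $O(n^{2.49987})$.

## 4. Approximating V-BLAST with Nested Random Projections

We assume that $n$ is a power of two. Otherwise, we run the algorithm on $\operatorname{diag}(L,I)$ and delete the added indices from the result. The added columns are orthogonal to the original ones, so deleting them preserves (1).

**Folds.** Let $h$ be a power of two, and let $H$ be the orthogonal Walsh–Hadamard matrix of order $h$, whose entries are $\pm h^{-1/2}$. Let $D$ and $D'$ be block diagonal, each with $h$ blocks of order $k$. All $2h$ blocks are independent, uniformly distributed orthogonal matrices. An *$(h,k)$-fold* is the $hk$-by-$2hk$ matrix

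$$\Phi=\bigl[\,D\quad (H\otimes I_k)D'\,\bigr].$$

A fold rotates the two halves of a vector and adds them. Apart from one fast Hadamard transform, applying it to a matrix costs about as much as deflating that matrix by $k$ columns. A dense Gaussian sketch of the same size would require about $h$ times as many products of order $k$.

**Parameters.** Let $\ell=\log_2(2/\varepsilon)$ and $C=2^{26}$; we have not optimized this constant. A matrix at level $i$ has $s_i=n/2^i$ rows and is used to select $k_i$ pivots. We set $k_0=n$. For $i\ge1$, we set

$$h_i=\text{the least power of two}\ \ge\ C\varepsilon^{-2}(i+\ell)^6,\qquad k_i=s_i/h_i.$$

Each $k_i$ is a power of two, and $k_i\le k_{i-1}/2$. If $n\le\rho$, the last level is $q=0$. Otherwise, $q$ is the largest $i$ with $k_i\ge1$.

**The recursion.** The procedure below receives an $s_i$-by-$n$ matrix $Y$. It appends $k_i$ pivots to the ordering and returns their set.

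> **Select**$(Y,i)$
>
> If $i=q$, repeat $k_q$ times:
>
> 1. Append to the ordering the index $c$ of a shortest unselected column of $Y$.
> 2. Replace $Y$ by $Y/\{c\}$.
>
> If $i<q$, repeat $k_i/k_{i+1}$ times:
>
> 1. Draw a new, independent $(h_{i+1},k_{i+1})$-fold $\Phi$.
> 2. Let $V=\mathbf{Select}(\Phi Y,\,i+1)$.
> 3. Replace $Y$ by $Y/V$.

Only indices are passed back to the caller. Each level deflates its own matrix exactly and discards the sketch that suggested the pivots.

**Certification.** A *trial* runs $\mathbf{Select}(L,0)$, and is aborted if a deflation encounters dependent columns. The trial then computes the upper triangular Cholesky factor $\hat R$ of the Gram matrix of the columns of $L$, taken in the order $c_1,\dots,c_n$. For $j>t$,

$$r_L(c_j\mid S_t)^2=\sum_{p=t+1}^{j}\hat R_{pj}^2 .$$

Running sums therefore give all the residuals in $O(n^2)$ operations. The trial *succeeds* if (1) holds with $\gamma=1+\varepsilon$. The algorithm repeats independent trials until one succeeds.

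## 5. Theoretical Analyses of the Nested-Projections Algorithm

Our main result is the following.

**Theorem 1.** *Let $A$ have full column rank $n$, let $0<\varepsilon<1$, and let $\rho=\varepsilon^{-2}\log_2^8(2/\varepsilon)$. Given $L=R^{-T}$, the algorithm of Section 4 returns only $(1+\varepsilon)$-greedy orderings, and each trial succeeds with probability at least $1-1/(10n^2)$. In the model of Section 3.1, a trial performs*

$$O\bigl(\rho^{3-\omega_0}n^{\omega_0}\bigr)$$

*operations, has span $O(n\log n)$, and for every cache size $M$ incurs*

$$O\left(\frac{\rho^{3-\omega_0}n^{\omega_0}}{M^{\omega_0/2-1}}+\rho n^2\right)$$

*cache misses. The same bounds hold in expectation for the whole algorithm. The constants do not depend on $A$, $\varepsilon$, or $M$.*

The proof needs two auxiliary lemmas. The first says that a fold preserves the span of every set of $k$ columns.

**Lemma 2.** *Let $Y$ be a fixed $2hk$-by-$n$ matrix with $k\le n$, let $\Phi$ be an $(h,k)$-fold, and let $\theta=64\ln(en/k)/\sqrt h$. With probability at least $1-(en)^{-3}$, every $z$ with at most $k$ nonzeros satisfies*

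$$(1-\theta)\|Yz\|_2^2\le\|\Phi Yz\|_2^2\le(1+\theta)\|Yz\|_2^2.\tag{6}$$

*Proof.* Lemma 7 in the appendix shows that for every unit vector $x$ and every $\lambda>0$,

$$\Pr\Bigl[\bigl|\|\Phi x\|_2^2-1\bigr|>\lambda/\sqrt h\Bigr]\le e^{k(1-\lambda/4)}.\tag{7}$$

There are at most $(en/k)^k$ sets of $k$ columns. The unit sphere in the span of each set has a $1/4$-net with at most $9^k$ points. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum absolute value on such a net [26, Lemmas 5.2 and 5.4].

Apply (7) to all the net points with $\lambda=32\ln(en/k)$, so that $\theta=2\lambda/\sqrt h$. The probability that (6) fails is at most

$$(9e)^k(en/k)^{-7k}\le(en/k)^{-3k}\le(en)^{-3}.$$

The first inequality uses $9e<e^4$. The second holds because $(en/k)^k$ is increasing for $1\le k\le n$. ∎

Let $\theta_i=64\ln(en/k_i)/\sqrt{h_i}$. Since $n/k_i=2^ih_i$ and $i+\ell\ge2$,

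$$\ln(en/k_i)\le 1+\ln(2C)+i+2\ell+6\ln(i+\ell)\le18(i+\ell).$$

It follows that

$$\theta_i\le\frac{\varepsilon}{4(i+\ell)^2},\qquad\sum_{i=1}^q\theta_i\le\frac\varepsilon4.\tag{8}$$

We call a fold that produces a level-$i$ matrix *accurate* if (6) holds, with $k=k_i$ and $\theta=\theta_i$, for the matrix to which it is applied. The second lemma says that the error in a pivot decision comes from only $q$ folds, however many have been drawn.

**Lemma 3.** *Suppose that every fold drawn in a trial is accurate. Then the trial is not aborted. Moreover, when pivot $c_{t+1}$ is about to be chosen, every unselected column $y_j$ of the current level-$q$ matrix satisfies*

$$\prod_{i=1}^q(1-\theta_i)\ \le\ \frac{\|y_j\|_2^2}{r_L(j\mid S_t)^2}\ \le\ \prod_{i=1}^q(1+\theta_i).$$

*Proof.* We first claim that when a level-$i$ call begins, any $k_i$ unselected columns of its input are independent. This holds at level $0$ because $L$ is nonsingular. A level-$(i-1)$ call has deflated at most $k_{i-1}-k_i$ columns when it draws a fold. If the claim holds for this call, then any $k_i$ unselected columns of its deflated matrix are independent. By (6) and $\theta_i<1$, they remain independent after folding. This proves the claim, so every deflation is defined.

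Now consider the moment at which $c_{t+1}$ is chosen. Exactly one call is active at each level $i$. Let $Y_i$ be its input, and let $W_i$ be the set of pivots selected since it began. Then

$$Y_0=L,\qquad S_t=W_0\supseteq W_1\supseteq\dots\supseteq W_q,\qquad |W_i|<k_i.$$

By (4), for $i\ge1$ we have $Y_i=\Phi Z$, where $\Phi$ is an accurate fold and $Z=Y_{i-1}/(W_{i-1}\setminus W_i)$. By (2), the residuals $r_{Y_i}(j\mid W_i)$ and $r_Z(j\mid W_i)$ are minima over the same set of vectors, each with at most $k_i$ nonzeros. By (4), $r_Z(j\mid W_i)=r_{Y_{i-1}}(j\mid W_{i-1})$. Hence (6) gives

$$1-\theta_i\ \le\ \frac{r_{Y_i}(j\mid W_i)^2}{r_{Y_{i-1}}(j\mid W_{i-1})^2}\ \le\ 1+\theta_i.$$

Multiply these inequalities over $i$, and note that $\|y_j\|_2=r_{Y_q}(j\mid W_q)$. ∎

*Proof of the first assertion of Theorem 1.* Certification ensures that any returned ordering is $(1+\varepsilon)$-greedy.

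A trial draws at most $\sum_{i=1}^qn/k_i\le2n$ folds. Conditioned on everything that precedes a fold, the matrix to which it is applied is fixed. By Lemma 2, all the folds are therefore accurate except with probability at most $2n(en)^{-3}<1/(10n^2)$.

In that case, Lemma 3 and (8) give, for every $t$ and every $j\in U_t$,

$$\frac{r_L(c_{t+1}\mid S_t)^2}{r_L(j\mid S_t)^2}\le\prod_{i=1}^q\frac{1+\theta_i}{1-\theta_i}\le\exp\Bigl(\frac83\sum_{i=1}^q\theta_i\Bigr)\le e^{2\varepsilon/3}\le(1+\varepsilon)^2.$$

So the trial succeeds. ∎

The cost bounds are proved in Section 5.1. The global guarantee of [21, Lemma 3] also carries over, now with certainty. We include a short proof.

**Corollary 4.** *Let $R(P)=\min_i|R_{ii}|$, where $AP=QR$. The permutation $P$ that the algorithm returns satisfies $R(P)\ge(1+\varepsilon)^{-1}\max_{P'}R(P')$.*

*Proof.* Fix $P'$ and $t$, and let $j$ be the element of $U_t$ that $P'$ places farthest to the right. All of $U_t\setminus\{j\}$ lies to its left, so the corresponding diagonal element has magnitude at most $d_t(j)$. Thus $R(P')\le d_t(j)\le(1+\varepsilon)d_t(c_{t+1})$. Minimize over $t$. ∎

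*Remark.* For complex $A$, use conjugate transposes and the same real folds. The real and imaginary parts of $k$ columns span a real space of dimension at most $2k$, so the nets in Lemma 2 have at most $81^k$ points. The proof still applies, because $n/k_i\ge2$ and $81e<(2e)^4$.

*Remark.* Lemma 3 does not use the rule by which pivots are chosen. Applying the recursion to $R$ and selecting longest columns gives QR with column pivoting, with every pivot within a factor $1+\varepsilon$ of the largest available one, at the same cost.

### 5.1. Analyses of Arithmetic, Parallelism, and Cache Misses

We now complete the proof of Theorem 1. The expected number of trials is at most $10/9$, so it suffices to bound one trial. Certification costs as much as $O(1)$ products of order $n$ and has span $O(n)$.

If $n\le\rho$, the recursion consists of $n$ exact steps. They have total span $O(n\log n)$ and cost $O(n^3)$ operations and cache misses. This suffices, because $n^3\le\min(\rho n^2,\rho^{3-\omega_0}n^{\omega_0})$. Assume from now on that $n>\rho$.

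**The cost of a level.** For $1\le i\le q$, a *level-$i$ phase* consists of the fold that precedes a level-$i$ call and the deflation that follows it. There are $n/k_i$ such phases. Each works on a $2h_i$-by-$(n/k_i)$ array of tiles of order $k_i$, and has three parts.

1. It generates $2h_i$ random orthogonal blocks. Each is the orthogonal factor of a Gaussian matrix $\Gamma$, computed from the Cholesky factor of $\Gamma^T\Gamma$.
2. It applies the fold, using $O(h_in/k_i)$ tile products and $O(s_in\log h_i)$ operations for the fast Hadamard transforms and the additions.
3. It evaluates (3), using $O(h_in/k_i)$ tile products and sums and one inversion of order $k_i$.

By (5) and $k_i=n/(2^ih_i)$, all the level-$i$ phases together incur

$$O\left(\frac{n^{\omega_0}}{M^\beta}\cdot\frac{h_i^{3-\omega_0}}{2^{i(\omega_0-2)}}+n^2h_i\log h_i\right)\tag{9}$$

cache misses. Their operation count is bounded by the same expression with $M=1$.

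Each of the $n$ pivot steps at level $q$ costs $O(s_qn)$. Since $k_{q+1}<1$, we have $s_q<2h_{q+1}$. These steps therefore cost $O(n^2h_{q+1})$ in total, which is covered by (9) with $i=q+1$.

**Cache misses.** Since $h_i=O(\rho i^6)$ and $\omega_0>2$, the first terms of (9) sum to $O(\rho^{3-\omega_0}n^{\omega_0}/M^\beta)$.

The second terms grow with $i$, but the deep levels run inside the cache. A level-$i$ call and its descendants use $O(s_in)$ words. Consider the first level at which this workspace fits in the cache. Its calls incur misses only on entry and exit. These misses total $O(n^2h_i)$, which (9) covers, or $O(n^2)$ if $i=0$. Deeper levels incur none. Hence only the indices $i\le\nu+O(1)$ contribute, where $\nu=\log_2(2+n^2/M)$. If no level fits, then $s_qn=\Omega(M)$, and all indices up to $q+1$ are in this range.

Since $\log h_i=O(i+\ell)$, the second terms sum to

$$O\bigl(n^2\varepsilon^{-2}(\nu+\ell)^8\bigr).$$

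If $\beta\nu\le4\ell$, this is $O(\rho n^2)$. Otherwise, $\varepsilon^{-2}\le2^{2\ell}\le2^{\beta\nu/2}$ and $(\nu+\ell)^8=O(2^{\beta\nu/2})$, so the sum is

$$O(n^22^{\beta\nu})=O(n^2+n^{\omega_0}/M^\beta).$$

This proves the cache-miss bound. The algorithm itself never uses $M$.

**Operations.** With $M=1$ we have $q\le\nu$, so the same calculation covers every level. It gives $O(\rho^{3-\omega_0}n^{\omega_0}+\rho n^2)$ operations. The first term dominates because $\rho<n$.

**Span.** With sums evaluated by balanced trees, a level-$i$ phase has span $O(k_i+\log n)$ and a pivot step has span $O(\log n)$. Since $q\le\log_2n$ and $\sum_{i=1}^q1/k_i\le2$, the total is

$$O\Bigl(n\log n+\sum_{i=1}^q\frac n{k_i}(k_i+\log n)\Bigr)=O(n\log n).\qquad∎$$

## 6. Lower Bounds

### 6.1. The Exponent Is Optimal

An algebraic computation tree is a finite tree that uses real constants, the operations $+,-,\times,\div$, and sign tests. A randomized tree of depth $T$ is a probability distribution over trees of depth at most $T$. One run of $\mathbf{Select}(L,0)$ is such a tree, because the folds are independent of the input and deflation needs no square roots.

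**Theorem 5.** *Let $\gamma\ge1$ be finite, possibly depending on $n$. Consider a randomized algebraic computation tree of depth $T$ whose input is a nonsingular upper triangular $A$ of order $n$ together with $L=A^{-T}$. If it outputs a $\gamma$-greedy ordering with probability at least $2/3$ on every input, then $T=\Omega(n^\omega)$.*

Lower bounds of this kind for exact decision problems go back to Bürgisser, Karpinski, and Lickteig [9]. We use the following theorem of Andrews [4, Lemma 2.12 and Section 3].

> Let $g(X)$ be a nonzero real polynomial that vanishes on all singular $d$-by-$d$ matrices. If a circuit over $\mathbb R(\eta)$ computes $g(X)+\eta g'(X,\eta)$ for some polynomial $g'$, then it has $\Omega(\underline{\mathrm R}(d))$ multiplications.

Here $\underline{\mathrm R}(d)$ is the border rank of matrix multiplication of order $d$. Bini's theorem [8] gives $\underline{\mathrm R}(d)\ge d^\omega$.

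*Proof of Theorem 5.* Let $n=2d+1$. Given a $d$-by-$d$ matrix $X=[B\ \ x]$ with last column $x$, and given $\eta>0$, let $N=[\eta^2B\ \ x]$ and

$$L=\begin{bmatrix}\eta^4I_d&0&0\\0&\eta&0\\N&0&\eta^{-4}I\end{bmatrix},\qquad A^T=L^{-1}=\begin{bmatrix}\eta^{-4}I_d&0&0\\0&\eta^{-1}&0\\-N&0&\eta^4I\end{bmatrix}.$$

For $n=2d+2$, append a zero row to $N$ and enlarge the last block. Column $d+1$ of $L$, which we call the *marker*, is orthogonal to the others. Its residual is always $\eta$. We first fix $X$ and examine $\gamma$-greedy orderings for all sufficiently small $\eta$.

Suppose that $x=Bz$ for some $z$. The first $d-1$ columns of $L$ have norm $O(\eta^2)$. Once they have all been selected, column $d$ has residual $O(\eta^2)$, as we see by subtracting their combination with coefficients $\eta^{-2}z$. So a residual of size $O(\eta^2)$ is available as long as column $d$ is unselected. Hence column $d$ is selected before the marker.

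Suppose instead that $X$ is nonsingular. The distance of column $d$ from the span of the first $d-1$ columns is at least $\operatorname{dist}(x,\operatorname{range}B)>0$. For a column of the last block, this distance is

$$\min_y\bigl\|(\eta^4y,\ \eta^{-4}e_j-\eta^2By)\bigr\|_2\ \ge\ 1.$$

Indeed, the first part has norm at least $1$ if $\|y\|_2\ge\eta^{-4}$, and the second part does otherwise. Every pivot that precedes the marker has residual at most $\gamma\eta$. By induction, all such pivots are among the first $d-1$ columns. Hence the marker is selected before column $d$.

Next, fix one tree in the distribution and run it on these inputs. Represent each computed value by a numerator and a denominator. Every test then becomes a sign test of a polynomial $f(X,\eta)$ that has a division-free circuit of size $O(T)$. For each nonzero test polynomial, write

$$f=\eta^a\bigl(g(X)+\eta g'(X,\eta)\bigr),\qquad g\ne0,$$

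and call $g$ its *lowest coefficient*. If some lowest coefficient in some tree vanishes on all singular matrices, then Andrews's theorem, applied to $\eta^{-a}f$, gives $T=\Omega(d^\omega)$. Assume for a contradiction that none does.

For a fixed tree and a fixed $X$, the computation path is the same for all sufficiently small $\eta>0$. Let $\chi(X)=1$ if the output on this path selects column $d$ before the marker, and let $\chi(X)=0$ otherwise. The function $\chi$ is constant near any point at which no lowest coefficient of the tree vanishes.

Draw $B$ and $z$ with Gaussian entries, independently of the tree, and let $X_0=[B\ \ Bz]$. Matrices of this form are dense among the singular matrices. By our assumption, each lowest coefficient is therefore a nonzero polynomial in $(B,z)$, and almost surely none of them vanishes at $X_0$. For $X_p=X_0+I/p$, it follows that

$$\Pr[\chi(X_p)\ne\chi(X_0)]\to0\qquad(p\to\infty).$$

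However, each $X_p$ is almost surely nonsingular. The two cases above, with bounded convergence as $\eta\to0$, give $\Pr[\chi(X_0)=1]\ge2/3$ and $\Pr[\chi(X_p)=0]\ge2/3$. Thus the displayed probability is at least $1/3$ for every $p$, a contradiction. ∎

### 6.2. A Limit on Parallelism

Vavasis [25] proved that Gaussian elimination with pivoting is P-complete. For V-BLAST, hardness persists under any fixed approximation factor.

**Theorem 6.** *For every fixed $\gamma\ge1$, computing a $\gamma$-greedy ordering of a rational matrix of full column rank is P-hard under NC reductions.*

*Proof.* Consider $n-1$ rules $\mathcal B\Rightarrow w$ on atoms $1,2,\dots$, where the body $\mathcal B$ has at most two atoms and does not contain the head $w$. Deciding whether all atoms in the body of a given rule are derivable is P-complete; this is the path-system problem [11].

Fix an integer $K>2\gamma$. Let $F$ have a column $e_w+K^2\sum_{a\in\mathcal B}e_a$ for each rule, and a marker column $Ke_0$. Set

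$$\eta=(3K^2)^{-n},\qquad L=\begin{bmatrix}F\\\eta I\end{bmatrix},\qquad A=L(L^TL)^{-1}.$$

Then $L^TL=(A^TA)^{-1}$, and $A$ is computable in NC [12].

Call a rule *enabled* if its body consists of heads of rules already selected. Suppose that the first $t<n$ pivots were rules, each enabled when it was selected. For each of their heads $w$, we have $e_w=Fy$ for some $y$ supported on $S_t$ with $\|y\|_1\le(3K^2)^t$. This follows by induction from

$$1+2K^2(3K^2)^t\le(3K^2)^{t+1}.$$

An enabled rule can have its body canceled using these vectors. By the same inequality, its residual in $L$ is at most $1+\eta(3K^2)^{t+1}\le2$. A rule that is not enabled has an entry $K^2$ in a row where all selected columns vanish, so its residual is at least $K^2$. The marker is orthogonal to the other columns, and its residual lies in $[K,2K]$.

Since $2\gamma<K$, the next pivot is an enabled rule if one remains, and is the marker otherwise. Therefore a rule precedes the marker exactly when its body is derivable. ∎

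## 7. Conclusions

In exact arithmetic and for any fixed $\varepsilon$, a certified $(1+\varepsilon)$-approximation of the V-BLAST permutation costs asymptotically no more operations or cache misses, in expectation, than one matrix product. This holds at every cache size, and it keeps the span of the algorithms of Pelleg, Avron, and Toledo. With rational operations and comparisons, the exponent of the problem is exactly $\omega$.

Our constants are far too large to be used as they stand. Because the output is certified, an implementation could use much smaller values of $h_i$ and increase them only after a failed trial. It should also deflate with Householder reflections, since (3) forms Gram matrices. The practical speed and the rounding-error behavior of such an implementation remain to be studied.

Two theoretical questions also remain. Can the same bounds be achieved deterministically? Can the exact V-BLAST permutation be computed in $n^{\omega+o(1)}$ operations?

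## Appendix A. An Auxiliary Result

**Lemma 7.** *An $(h,k)$-fold satisfies (7) for every unit vector $x$ and every $\lambda>0$.*

*Proof.* Write $x=(u,v)$, and split $u$ and $v$ into blocks $u_a,v_b\in\mathbb R^k$, where $1\le a,b\le h$. Both $D$ and $(H\otimes I_k)D'$ are orthogonal, so

$$\|\Phi x\|_2^2-1=2Z,\qquad Z=\langle Du,(H\otimes I_k)D'v\rangle.$$

The variable $Z$ has the distribution of $\sum_{a,b}E_{ab}\langle\xi_a,\xi'_b\rangle$. Here the $\xi_a$ and $\xi'_b$ are independent uniform unit vectors in $\mathbb R^k$, and $E_{ab}=H_{ab}\|u_a\|_2\|v_b\|_2$. Since $H_{ab}^2=1/h$,

$$\|E\|_F^2=\|u\|_2^2\|v\|_2^2/h\le1/(4h).$$

Realize $\xi_a$ and $\xi'_b$ as the directions of independent standard Gaussian vectors $g_a$ and $g'_b$. Their lengths are independent of their directions, with mean

$$\mu\ge\mathbb E\|g_a\|_1/\sqrt k=\sqrt{2k/\pi}\ge\sqrt{k/2}.$$

Let $Z'=\sum_{a,b}E_{ab}\langle g_a,g'_b\rangle$. Its conditional expectation given the directions is $\mu^2Z$.

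Let $\sigma_1,\dots,\sigma_h$ be the singular values of $E$. By rotational invariance, $Z'$ is distributed as a sum of independent terms $\sigma_rgg'$, with $k$ terms for each $r$, where $g$ and $g'$ are independent standard normal variables. Also, $\mathbb Ee^{sgg'}=(1-s^2)^{-1/2}$ for $|s|<1$. For $\tau=\pm\sqrt h$, Jensen's inequality therefore gives

$$\mathbb Ee^{\tau\mu^2Z}\le\mathbb Ee^{\tau Z'}=\prod_r(1-h\sigma_r^2)^{-k/2}\le(1-h\|E\|_F^2)^{-k/2}\le(4/3)^{k/2}\le e^{k/6}.$$

By Markov's inequality,

$$\Pr\bigl[|2Z|>\lambda/\sqrt h\bigr]\le2e^{k/6-\mu^2\lambda/2}\le2e^{k/6-k\lambda/4}\le e^{k(1-\lambda/4)}.\qquad∎$$
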